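# Can Score Matching Learn the Time Scale of a Hawkes Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive weighted score matching (AWSM) fits a point process without integrating its intensity. Its consistency theory assumes a compact parameter set. We ask what happens when the time scale of the triggering kernel is not confined in advance. For the exponential Hawkes process, maximum likelihood remains consistent, but AWSM with the recommended distance weight does not. For every true parameter and every observation window, with limiting probability above $1/9$, it fits the few shortest gaps in the sample and reports vanishing self-excitation. We determine this probability exactly. We then characterize the weights that work. A regular Lipschitz weight of size $w(\tau)$ at lag $\tau$ gives a consistent estimator if and only if $w(\tau)=o(\tau)$, and a strongly consistent one if and only if $\int_0w(\tau)\tau^{-2}d\tau<\infty$. The same conditions give consistency over all completely monotone kernels, with no sieve, penalty or parameter bound.

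## 1 Introduction

A Hawkes process [5] describes events that trigger further events. The duration of this effect is rarely known, so the decay rate or width of the triggering kernel is usually estimated along with its strength.

Building on score matching [6] and its autoregressive version [10], Cao, Meng, Ke and Zhou [1] proposed AWSM for this task. A weight function that vanishes at the previous event and at the end of the window removes the boundary terms from the objective. They give a consistency theorem for compact parameter sets. They recommend the distance to the boundary as the weight, because among 1-Lipschitz weights it best separates the truth in the population objective.

We ask whether compactness is only a technical convenience, and find that it is not. Under the distance weight, a kernel tuned to one gap of length $\tau$ can lower the total loss by about $1/(2\tau)$. The shortest gap in $M$ sequences has order $1/M$. Thus one pair of events can influence the objective as much as the rest of the data, however large $M$ is. Whether this happens depends on how fast the weight vanishes.

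Earlier guarantees do not cover this situation. Boundary weights go back to [7], and linearly vanishing weights were advocated in [9, 15]. The analyses in [11, 15] concern exponential families, where the objective is quadratic. The sequel [2] to [1] proves parametric consistency. It also shows that scores do not identify a general nonparametric intensity, and adds a survival classifier to compensate. Nonparametric score matching for densities uses a penalty [12] or a sieve [4]. The latter work assumes $|h'|^2\le h$ for its weight $h$, which is stronger than our conditions on boundary decay.

Two results on likelihood are close in spirit to ours. The monotone density estimator is inconsistent at zero, with a limit described by a Poisson process [14], although it is consistent elsewhere. Maximum likelihood estimation (MLE) over mixtures of exponential densities is consistent without tuning [8].

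Our contributions are as follows. **(1)** We prove that AWSM with the distance weight is inconsistent for the exponential Hawkes process, and find its limiting failure probability. All three weights compared in [1] are inconsistent, for Gaussian and power-law kernels as well. **(2)** We give necessary and sufficient conditions on the weight for weak and for strong consistency. **(3)** Under these conditions, we prove consistency over the infinite-dimensional class of completely monotone kernels. For the exponential model, correcting the weight costs arbitrarily little asymptotic variance.

## 2 Preliminaries

### 2.1 Hawkes Process and Kernel Families

We observe $M$ independent sequences $\mathcal T=(t_1,\dots,t_N)$ on $[0,T]$, with conditional intensity
$$\lambda_\theta(t)=\mu+\sum_{t_j<t}g(t-t_j),\qquad\theta=(\mu,g),\quad\mu>0 .$$
We consider three models.

- The **exponential model** $\Theta_{\exp}$ has $g(\tau)=\alpha e^{-\beta\tau}$, with $(\mu,\alpha,\beta)\in(0,\infty)^3$.
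- A **scale model** $\Theta_\kappa$ has $g(\tau)=\alpha\kappa(\beta\tau)$, with the same parameter range. The fixed shape $\kappa\in C^2[0,\infty)$ is nonnegative, nonincreasing and nonconstant, with $\kappa'(u)=O(u^{-2})$ and $\kappa''(u)=O(u^{-3})$ at infinity. Examples are $e^{-u}$, $e^{-u^2/2}$, and $(1+u)^{-p}$ for $p\ge1$.
- The **completely monotone model** $\Theta_{\rm cm}$ contains every kernel $g(\tau)=\int_{[0,\infty)}e^{-\beta\tau}\nu(d\beta)$, with $\nu\ge0$, that is finite for $\tau>0$. Convergence means convergence of $\mu$ and locally uniform convergence of $g$ on $(0,\infty)$. On $\Theta_{\exp}$ this is convergence of $(\mu,\alpha,\beta)$.

The truth $\theta^*=(\mu^*,g^*)$ belongs to the fitted model, and $g^{*\prime}(0+)$ is finite. No stationarity condition is needed.

### 2.2 Autoregressive Weighted Score Matching

Put $t_0=0$. The $n$-th event has history $H_n=(t_1,\dots,t_{n-1})$, gap $\tau_n=t_n-t_{n-1}$ and remaining time $L_n=T-t_{n-1}$. We view the intensity as a function of $(H,\tau)$, and primes denote derivatives in $\tau$. The negative of the conditional score is
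$$a_\theta=-\psi_\theta=\lambda_\theta-\lambda_\theta'/\lambda_\theta,\qquad a^*=a_{\theta^*}.$$
For a function $f(H,\tau)$, write $\mathsf Pf=\mathbb E\sum_{n=1}^Nf(H_n,\tau_n)$, and let $\mathsf P_Mf$ be the average of this sum over the $M$ sequences. For a weight $h=h(\tau,L)$, the empirical AWSM objective of [1] is
$$\hat{\mathcal J}_h(\theta)=\mathsf P_M\ell_h(\theta),\qquad\ell_h(\theta)=\tfrac12ha_\theta^2-(ha_\theta)' .\tag{1}$$
It is linear in $h$. Its mean at the truth is $\mathcal J_h^*=-\frac12\mathsf P[ha^{*2}]$.

An *AWSM estimator over $\Theta$* is a measurable function $\hat\theta\in\Theta$ of the sample with $\hat{\mathcal J}_h(\hat\theta)\le\inf_\Theta\hat{\mathcal J}_h+\varepsilon_M$, for a deterministic sequence $\varepsilon_M\to0$.

### 2.3 Weight Functions

A weight is measurable, absolutely continuous in $\tau\in[0,L]$, positive on $(0,L)$ and zero at both ends. We call it *regular with profile $w$* if $w:(0,T]\to(0,\infty)$ is continuous and nondecreasing and, for some $c_0$ and almost every $\tau$,
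$$h\le c_0w(\tau),\qquad\tau h'\le c_0h,\tag{W1}$$
$$w(\tau)\le c_0\tau h'\quad\text{when }\tau\le T/8\text{ and }L\ge T/2.\tag{W2}$$
We call it *Lipschitz* if also $|h'|\le c_0$. The weights compared in [1] are
$$h^0=\min(\tau,L-\tau),\qquad h^1=\tau(L-\tau),\qquad h^2=\sqrt{\tau(L-\tau)} .$$
They are regular, with profiles $\tau$, $\tau$ and $\sqrt\tau$. The first is the recommended distance weight.

## 3 Score Matching with an Unknown Time Scale

We first describe how the distance weight fails, and then extend the failure to other weights and kernels.

### 3.1 Failure of the Distance Weight

For $\theta^*\in\Theta_{\exp}$, define
$$\mu_0=\frac{\mathsf P[h^0a^*]}{\mathsf P[h^0]},\qquad\Delta=\tfrac12\mathsf P\big[h^0(a^*-\mu_0)^2\big]>0,\qquad\rho=\mathbb E\sum_{n=1}^N\lambda_{\theta^*}(t_n+).$$
The best homogeneous Poisson fit has rate $\mu_0$ and excess population loss $\Delta$. The constant $\rho$ is the density of gaps between consecutive events at length zero.

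Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$, and set
$$q_r(u)=\frac{re^{-u}}{1+re^{-u}},\qquad\phi_r(u)=q_r(u)\Big[u\big(1-\tfrac12q_r(u)\big)-1\Big],\qquad Z=\sup_{r,b>0}\Big\{-b\sum_{i\ge1}\phi_r(b\Gamma_i)\Big\}.$$
The law of $Z$ involves no model parameter.

**Theorem 3.1.** *Let $\hat\theta=(\hat\mu,\hat\alpha,\hat\beta)$ be an AWSM estimator over $\Theta_{\exp}$ with weight $h^0$. For every bounded neighborhood $U$ of $\theta^*$,*
$$\lim_{M\to\infty}\mathbb P(\hat\theta\notin U)=\mathbb P(Z>\Delta/\rho).$$
*More precisely, $Z$ and a sample of each size $M$ can be constructed on one probability space so that:*

1. *on $\{Z<\Delta/\rho\}$, $\hat\theta\to\theta^*$ in probability;*
2. *on $\{Z>\Delta/\rho\}$, $\hat\mu\to\mu_0$ in probability, and $\log\hat\alpha$ and $\log(\hat\beta/M)$ are bounded in probability.*

In the second case the fitted branching ratio $\hat\alpha/\hat\beta$ has order $1/M$. The fitted process is asymptotically Poisson, however strong the true excitation is. This case is never rare.

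**Proposition 3.2.** *For every $\theta^*\in\Theta_{\exp}$ and every $T$, we have $\Delta/\rho\le1/2$ and*
$$\mathbb P(Z>\Delta/\rho)\ge\mathbb P(Z>1/2)>1/9 .$$
*If $\alpha^*\to0$ with $\mu^*,\beta^*,T$ fixed, then $\mathbb P(Z>\Delta/\rho)\to1$.*

The failure is specific to the objective.

**Proposition 3.3.** *Any estimator that maximizes the average log-likelihood over $\Theta_{\exp}$ up to $o(1)$ is consistent.*

### 3.2 Failure for Other Weights and Kernels

**Theorem 3.4.** *Let $h$ be regular with profile $w$, and let $\theta^*$ be any point of a scale model $\Theta_\kappa$.*

1. *If $\limsup_{\tau\downarrow0}w(\tau)/\tau>0$, no AWSM estimator over $\Theta_\kappa$ converges to $\theta^*$ in probability.*
2. *If $\int_0^Tw(\tau)\tau^{-2}d\tau=\infty$, none converges to $\theta^*$ almost surely.*

Part 1 covers $h^0$, $h^1$ and $h^2$. It also covers the Gaussian shape, whose width is estimated in [1].

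## 4 Score Matching for Completely Monotone Kernels

The two obstructions in Theorem 3.4 are the only ones, even when the kernel may mix infinitely many time scales.

**Theorem 4.1.** *Let $h$ be regular and Lipschitz, with profile $w$. Let $\hat\theta$ be an AWSM estimator over any set $\Theta\subseteq\Theta_{\rm cm}$ that contains $\theta^*$.*

1. *If $w(\tau)=o(\tau)$ as $\tau\downarrow0$, then $\hat\theta\to\theta^*$ in probability.*
2. *If $\int_0^Tw(\tau)\tau^{-2}d\tau<\infty$, then $\hat\theta\to\theta^*$ almost surely.*

One may take $\Theta=\Theta_{\rm cm}$, which includes kernels that are unbounded at zero. The exponential model is both a scale model and a subset of $\Theta_{\rm cm}$, so the two theorems together give a characterization.

**Corollary 4.2.** *For a regular Lipschitz weight and any $\theta^*\in\Theta_{\exp}$, an AWSM estimator over $\Theta_{\exp}$ is consistent if and only if $w(\tau)=o(\tau)$. It is strongly consistent if and only if $\int_0^Tw(\tau)\tau^{-2}d\tau<\infty$.*

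For example, take $h=h^0/\log^\gamma(eT/h^0)$ with $\gamma\ge0$. The estimator is consistent exactly when $\gamma>0$, and strongly consistent exactly when $\gamma>1$.

## 5 Theoretical Analysis

This section gives the estimate behind Theorems 3.1 and 4.1, and then returns to the choice of weight.

### 5.1 Non-asymptotic Lower Bound

For $\theta\in\Theta_{\rm cm}$, the intensity is nonincreasing and log-convex in $\tau$. Hence $a_\theta>0$ and $a_\theta'\le0$, and (W1) gives
$$\ell_h(\theta)\ge\tfrac12ha_\theta^2-h'a_\theta\ge-\frac{(h'_+)^2}{2h}\ge-\frac{c_0^3}2\,\frac{w(\tau)}{\tau^2}.\tag{2}$$
This explains the integral condition. However, the right side is not integrable for $w(\tau)=\tau$, nor for $w(\tau)=\tau/\log(eT/\tau)$. To reach the exact threshold, we show that only gaps of order $1/M$ can make the objective spuriously small.

Let $\chi(x)$ equal $1$ on $[0,1]$, $\cos^2(\frac\pi2\log_2x)$ on $[1,2]$, and $0$ afterwards. For $B\ge1$, define the truncated explicit objective
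$$\mathcal L_h^B(\theta)=\tfrac12\mathsf P\big[h\min\{(a_\theta-a^*)^2,B\}\big].$$

**Theorem 5.1.** *Let $\theta^*\in\Theta_{\rm cm}$, and let $h$ be regular and Lipschitz. For $K\ge2$, put $h^\circ=h\,\chi(M\tau/K)$. Then*
$$\mathbb E\sup_{\theta\in\Theta_{\rm cm}}\Big[\mathcal J_h^*+\mathcal L_h^B(\theta)+\hat{\mathcal J}_{h^\circ}(\theta)-\hat{\mathcal J}_h(\theta)\Big]_+\le C\Big(\frac1{\log K}+\frac{K^2}{M^2}\Big),$$
*where $C$ depends only on $\theta^*$, $T$, $c_0$ and $B$.*

The additive form of the Hawkes intensity removes the normalization ambiguity found in [2].

**Proposition 5.2.** *In the setting of Theorem 5.1, if $\theta_j\in\Theta_{\rm cm}$ and $\mathcal L_h^1(\theta_j)\to0$, then $\theta_j\to\theta^*$.*

### 5.2 Discussion on the Choice of Weight Function

The criterion of [1] selects the largest 1-Lipschitz weight, which has slope one at $\tau=0$. Consistency requires slope zero there. Only a small change is needed. For $\epsilon>0$, let
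$$h^{(\epsilon)}=h^0\min(1,\tau/\epsilon).$$
This weight is regular and Lipschitz with profile $\tau^2$, so it gives strong consistency.

**Proposition 5.3.** *Let $\hat\theta$ be an AWSM estimator over $\Theta_{\exp}$ with weight $h^{(\epsilon)}$ and $\varepsilon_M=o(1/M)$. Then $\sqrt M(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,\Sigma_\epsilon)$. As $\epsilon\downarrow0$, $\Sigma_\epsilon$ converges to the asymptotic covariance of the $h^0$-estimator confined to a compact neighborhood of $\theta^*$.*

## 6 Limitations

Our results concern global minimizers computed from exact timestamps. A local optimizer may never reach the spurious minimum, so they do not conflict with the experiments in [1]. We report no experiments of our own. We treat univariate processes with a constant baseline, observed through many independent sequences. Theorem 4.1 gives no nonparametric rate. It also does not cover Gaussian kernels, for which we prove only necessity.

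## 7 Conclusions

Score matching can learn the time scale of an exponential Hawkes kernel, and an entire completely monotone kernel, when its weight vanishes faster than linearly at the previous event. A weight can remove all boundary terms, and be optimal for the population objective, while giving an inconsistent estimator. Flattening the distance weight near zero corrects this.

## Appendix A. Proof of Results in Section 3

Positive constants $c,C$ may change from line to line. Appendices A and B use Theorem 5.1 and Proposition 5.2. Their proofs, in Appendix C, use only (3), (4) and Lemma A.1 from this appendix.

Let $p(\tau\mid H)=\lambda_{\theta^*}(\tau)\exp(-\int_0^\tau\lambda_{\theta^*})$ be the conditional density of the next gap. For the $n$-th event, $p\le Cn$, $|a^*|\le Cn$ and $p'=-a^*p$. Conditioning on the history, as in [1, Lemma B.1], gives
$$\mathsf Pf=\mathbb E\sum_{n=1}^{N+1}\int_0^{L_n}f(H_n,\tau)\,p(\tau\mid H_n)\,d\tau .\tag{3}$$
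For a fixed history, integration by parts gives
$$\int_x^y\ell_h(\theta)\,p\,d\tau=\frac12\int_x^yh\big[(a_\theta-a^*)^2-a^{*2}\big]p\,d\tau-\big[ha_\theta p\big]_x^y .\tag{4}$$

**Lemma A.1.** *All moments of $N$ are finite. For $k\ge0$ and $x,y>0$,*
$$\mathbb E\sum_{n\le N}n^k\mathbf 1\{\tau_n\le x\text{ or }t_n\ge T-x\}\le C_kx,\qquad\mathbb E\sum_{n\ne n'}\mathbf 1\{\tau_n\le x,\ \tau_{n'}\le y\}\le Cxy .$$

*Proof.* The intensity before the $n$-th event is at most $Cn$. Comparison with a linear birth process gives $\mathbb EN^k<\infty$, and $\mathbb E[N^k\mid t_1,\dots,t_n]\le C_kn^k$ on $\{N\ge n\}$. The first inequality follows from (3). For the second, apply (3) to the later gap. The terms with $n<n'$ contribute at most
$$Cy\,\mathbb E\Big[(N+1)^2\sum_{n\le N}\mathbf 1\{\tau_n\le x\}\Big]\le Cy\,\mathbb E\sum_{n\le N}n^2\mathbf 1\{\tau_n\le x\}\le Cxy .$$
The remaining terms are symmetric. ∎

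### A.1 The Limiting Objective

Put $x_i=\Gamma_i/\rho$, so that $\Pi=\{x_i\}$ is a Poisson process of rate $\rho$. For $K\in[2,\infty]$, define
$$v(x)=x\chi(x/K),\qquad A(x)=bq_r(bx),\qquad f=\tfrac12vA^2-(vA)',\qquad F_K(r,b)=-\sum_if(x_i).$$
Since $q_r'=-q_r(1-q_r)$ and $\chi'\le0$,
$$f(x)\ge\chi(x/K)\,b\phi_r(bx),\tag{5}$$
with equality for $K=\infty$. Thus $G:=\sup F_\infty=\rho Z$. Also $\phi_r\ge-\min(1,r)$, and $\phi_r(u)\ge0$ for $u\ge2$.

**Lemma A.2.** *The following hold almost surely.*

1. *$F_\infty$ is continuous, and $F_K\to F_\infty$ locally uniformly on $(0,\infty)^2$.*
2. *If $K_j\to\infty$, with $K_j=\infty$ allowed, and $F_{K_j}(r_j,b_j)\ge\varepsilon>0$, then $(r_j,b_j)$ stays in a compact subset of $(0,\infty)^2$.*
3. *$0<Z<\infty$.*

*Moreover, the law of $Z$ has no atoms.*

*Proof.* Work on the event $\Pi(0,y]/y\to\rho$. Part 1 holds because $|f(x)|\le C(1+x)e^{-cx}$ on compact sets of $(r,b)$, uniformly in $K$.

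For part 2, inequality (5) forces $b_j<2/x_1$. Suppose that $b_j\to0$ along a subsequence, and drop the index. Fix $u_0\ge64$ and put $y=\min(u_0/b,2K)$, so that $y\to\infty$. Then $f\ge0$ beyond $y$, and
$$\int_0^yf=\frac12\int_0^yvA^2-v(y)A(y).$$
If $y=2K$, this is nonnegative. Otherwise it is at least
$$\chi(y/K)\Big[\frac12\int_0^{u_0}uq_r(u)^2du-u_0q_r(u_0)\Big]\ge-u_0e^{-u_0/2}.$$
Indeed, if $r\ge e^{u_0/2}$, then $q_r\ge1/2$ on $[0,u_0/2]$ and the bracket is at least $u_0^2/64-u_0\ge0$. If $r<e^{u_0/2}$, then $q_r(u_0)\le e^{-u_0/2}$.

Since $by\le u_0$ and $y/K\le2$, the functions $z\mapsto yf(yz)$ are uniformly bounded and uniformly Lipschitz on $[0,1]$. Also $\sup_{z\le1}|\Pi(0,yz]/y-\rho z|\to0$. Hence $\sum_{x_i\le y}f(x_i)-\rho\int_0^yf\to0$. This gives $\varepsilon\le\rho u_0e^{-u_0/2}$, which is false for large $u_0$.

We may therefore suppose $b_j\to b>0$. If $r_j\to0$, then $F_{K_j}\le b_jr_j\Pi(0,2/b_j]\to0$. If $r_j\to\infty$, the right side of (5) at $x_i$ tends to $b(bx_i/2-1)$, and it is negative only for a bounded set of indices. Fatou's lemma then gives $F_{K_j}\to-\infty$. Both cases are impossible, which proves part 2. In particular, $G$ is finite, and it is attained when positive.

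To prove $Z>0$, let $S_j=j^{-1/2}\sum_i(1-\Gamma_i/j)e^{-\Gamma_i/j}$. Letting $r\downarrow0$ with $b=1/j$ shows that $S_j>0$ implies $Z>0$. The process $\{\Gamma_i/j\}$ has the law of $j$ superposed unit-rate Poisson processes, so $S_j\Rightarrow\mathcal N(0,1/4)$. Thus $\{\limsup S_j\ge1\}$ has positive probability. This event does not depend on the points in any bounded interval, so it has probability one.

Finally, $u(1-q_r(u)/2)$ is increasing and $q_r$ is decreasing. Hence $\{\phi_r<0\}$ is an interval starting at zero, and $\phi_r$ is strictly increasing on it. At a maximizer with $G>0$, the point $bx_1$ lies in this interval. Decreasing $x_1$ therefore strictly increases $G$. Given $x_2,x_3,\dots$, the point $x_1$ is uniform on $(0,x_2)$, and each positive value of $G$ arises from at most one $x_1$. So there are no atoms. ∎

### A.2 Proof of Theorem 3.1

Write $h=h^0$, $K=\log M$, $\delta=K/M$, $r=\alpha/\mu$ and $b=\beta/M$. With $q=1-\mu/\lambda_\theta$, the exponential model has
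$$a_\theta=\beta q+\lambda_\theta,\qquad-a_\theta'=\beta^2q(1-q)+\beta q\lambda_\theta .\tag{6}$$
For $n=1$ we have $q=0$. For $n\ge2$ we have $q=q_{r\zeta}(\beta\tau)$, where $\zeta=1+\sum_{j\le n-2}e^{-\beta(t_{n-1}-t_j)}$.

**Step 1: the short gaps are Poisson.** Call a gap *short* if $n\ge2$ and $\tau_n\le2\delta$. By (3), Lemma A.1 and $|p'|\le Cn^2$, the short gaps of one sequence have mean density
$$\mathbb E\sum_{n=2}^{N+1}p(\tau\mid H_n)\mathbf 1\{\tau<L_n\}=\rho+O(\delta).$$
The expected number of pairs of short gaps is $O(\delta^2)$. So two or more occur with probability $O(\delta^2)$, and the subdensity of a lone short gap is within $O(\delta^2)$ of $\rho$ in $L^1(0,2\delta)$. A rate-$\rho$ Poisson process on $(0,2\delta]$ has the same two properties. The two laws are therefore within $O(\delta^2)$ in total variation.

Since $M\delta^2\to0$, we can couple each sample to $\Pi$ so that, with probability tending to one:

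- the short gaps, multiplied by $M$, are exactly $\Pi\cap(0,2K]$;
- each short gap has $L\ge M^{-1/4}$, and all other gaps in its sequence exceed $M^{-1/4}$;
- every sequence has $N\le M^{1/8}$, and at most $K^2$ gaps in total, including first gaps, are at most $2\delta$.

The last two items follow from (3), Lemma A.1 and Markov's inequality.

**Step 2: preliminary bounds on the estimator.** Let
$$\Theta_M=\{\mu\le M^{1/4},\ \alpha\le M^{1/2},\ \beta\le M\sqrt K\}.$$
We show $\mathbb P(\hat\theta\in\Theta_M)\to1$, using $\hat{\mathcal J}_h(\hat\theta)\le\hat{\mathcal J}_h(\theta^*)+\varepsilon_M=\mathcal J_h^*+o_P(1)$.

With probability tending to one, all gaps exceed $2/(M\sqrt K)$. Then $\beta>M\sqrt K$ implies $\beta\tau\ge2$ at every event. We claim that this gives $\ell_h(\theta)\ge\frac12h\mu^2-h'\mu$. The claim is immediate where $h'=-1$. Where $h=\tau$, (6) shows that the difference is at least
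$$\tfrac12\tau\beta^2q+\tau\beta q\lambda_\theta-\beta q-q\lambda_\theta\ge0 .$$
Since $\mathsf Ph'=\mathsf P[ha^*]$, the minimum over $\mu$ of $\mathsf P_M[\frac12h\mu^2-h'\mu]$ tends to $\mathcal J_h^*+\Delta$. This excludes $\beta>M\sqrt K$.

Now suppose $\beta\le M\sqrt K$ but $\theta\notin\Theta_M$. If $\mu>M^{1/4}$, put $\sigma=T/4$. Otherwise $\alpha>M^{1/2}$, and we put $\sigma=\min\{K/(4\beta),T/4\}$. In the latter case, $\alpha e^{-\beta\tau}\ge M^{1/4}\ge\mu$ for $\tau\le\sigma$, so $a_\theta\ge\max(\beta/2,M^{1/4})$ when $n\ge2$.

In both cases, for large $M$, we have $\sigma\ge\sqrt K/(4M)$, and $a_\theta\ge K/(8\sigma)$ for $n\ge2$ and $\tau\le\sigma$. Each event with $n=2$, $t_1\le T/2$ and $\tau\in[\sigma/4,\sigma]$ therefore has
$$\ell_h(\theta)\ge\tfrac12\tau a_\theta^2-a_\theta\ge cK^2/\sigma .$$
There are at least $cM\sigma$ such events, simultaneously for all these $\sigma$, with probability $1-O(K^{-1/2})$. To see this, apply Chebyshev's inequality to the binomial count in each dyadic interval and sum the bounds.

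These events contribute at least $cK^2$ to $\hat{\mathcal J}_h$. By (2), all others contribute at least $-C\mathsf P_M[1/\tau]$. This is $O_P(K)$, because with probability tending to one no gap is below $M^{-2}$, and $\mathsf P[\tau^{-1}\mathbf 1\{\tau\ge M^{-2}\}]=O(K)$. Hence these parameters are excluded too.

**Step 3: the contribution of the short gaps.** Let $h^\circ$ be as in Theorem 5.1. On the event of Step 1, we claim that
$$\sup_{\theta\in\Theta_M}\big|\hat{\mathcal J}_{h^\circ}(\theta)+F_K(r,b)\big|=O(K^5M^{-3/8}).\tag{7}$$
A short gap $x/M$ contributes $\frac12v\tilde A^2-(v\tilde A)'$, evaluated at $x$, where
$$\tilde A(x)=a_\theta(x/M)/M=bq_{r\zeta}(bx)+\lambda_\theta(x/M)/M .$$
The last term is at most $2M^{-3/8}$, and its derivative in $x$ is at most $2bM^{-3/8}$ in absolute value. Replacing $\zeta$ by $1$ changes $q_{r\zeta}$ and $q_{r\zeta}'$ by at most $\min(1,\log\zeta)$, and $\log\zeta\le M^{1/8}e^{-bM^{3/4}}$. Treating $b\le M^{-1/2}$ and $M^{-1/2}<b\le\sqrt K$ separately gives $b\min(1,\log\zeta)\le M^{-1/2}$ for large $M$.

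Thus $\tilde A-A$ and $\tilde A'-A'$ are $O(KM^{-3/8})$. First gaps have $\tilde A=\mu/M\le M^{-3/4}$. There are at most $K^2$ terms, and $v,v',A$ are $O(K)$. This proves (7).

**Step 4: competing parameters.** Fix $(r,b)$, and put $\theta_M=(\mu_0,r\mu_0,Mb)$ and $\bar h=h-h^\circ$. We have $\bar h\le\tau$ and $|\bar h'|\le C$. By (6), with $\beta=Mb$,
$$\big|\ell_{\bar h}(\theta_M)-(\tfrac12\bar h\mu_0^2-\bar h'\mu_0)\big|\le Cn^2\beta(1+\beta\tau)e^{-\beta\tau}\mathbf 1\{\tau\ge\delta\}.$$
The right side has $\mathsf P$-integral $O(Ke^{-bK})\to0$. Together with (7), this gives
$$\hat{\mathcal J}_h(\theta_M)=\mathcal J_h^*+\Delta-F_\infty(r,b)+o_P(1).$$
Comparing $\hat\theta$ with $\theta^*$, and with $\theta_M$ for a countable dense set of $(r,b)$, we obtain
$$\hat{\mathcal J}_h(\hat\theta)\le\mathcal J_h^*+\min(0,\Delta-G)+o_P(1).$$
Theorem 5.1, Step 2 and (7) now yield, for every integer $B\ge1$,
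$$\mathcal L_h^B(\hat\theta)\le F_K(\hat r,\hat b)+\min(0,\Delta-G)+o_P(1).\tag{8}$$

**Step 5: the two outcomes.** Every subsequence has a further subsequence along which the errors in (8) vanish almost surely for all $B$. Fix an outcome, and take any subsequence of it along which $F_K(\hat r,\hat b)$ has a limit $z$ in the extended real line. By (8), $z\ge0$.

If $z=0$, then (8) forces $G\le\Delta$ and $\mathcal L_h^1(\hat\theta)\to0$. Proposition 5.2 gives $\hat\theta\to\theta^*$.

If $z>0$, Lemma A.2 shows that $(\hat r,\hat b)$ stays in a compact set and that $z\le G$. Along any further subsequence with $\hat\mu\to\mu\in[0,\infty]$, (6) gives $a_{\hat\theta}\to\mu$ pointwise. Pass to the limit in (8), and then let $B\to\infty$:
$$\tfrac12\mathsf P[h(\mu-a^*)^2]\le\min(G,\Delta).$$
The left side is at least $\Delta$, with equality only at $\mu_0$. Hence $G\ge\Delta$ and $\mu=\mu_0$.

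So only the first case occurs on $\{G<\Delta\}$, and only the second on $\{G>\Delta\}$. The subsequence principle gives the asserted convergence and boundedness in probability. Finally, $\mathbb P(G=\Delta)=0$ by Lemma A.2. ∎

### A.3 Proof of Proposition 3.2

We have $a^*=\mu^*$ for $n=1$, and $a^*\ge\mu^*$ always. Therefore
$$2\Delta\le\mathsf P[h^0(a^*-\mu^*)^2]\le\mathsf P[h^0a^{*2}\mathbf 1\{n\ge2\}].$$
Since $p''=(a^{*2}-a^{*\prime})p\ge a^{*2}p$ and $p$ is decreasing,
$$\int_0^Lh^0a^{*2}p\le\int_0^Lh^0p''=p(0)-2p(L/2)+p(L)\le p(0).$$
Summing over $n\ge2$ in (3) gives $2\Delta\le\rho$.

Condition on $\Gamma_1=x\le1/3$, and take $r=4e$ and $b=1/x$. The first point contributes $8/(25x)$ to the expression defining $Z$. With conditional probability $e^{-4x}$, there is no point in $(x,5x]$. On that event, the other points subtract a nonnegative amount whose mean is at most
$$\int_5^\infty re^{-u}(u-1)\,du=20e^{-4}.$$
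We have $8/(25x)-1/2\ge23/(150x)$. By Markov's inequality, the total exceeds $1/2$ with conditional probability at least $1-5x/2$. Hence
$$\mathbb P(Z>1/2)\ge\int_0^{1/3}e^{-5x}(1-5x/2)\,dx=\frac1{10}+\frac{e^{-5/3}}{15}>\frac19,$$
because $e^{5/3}<6$.

As $\alpha^*\to0$, (6) gives $0\le a^*-\mu^*\le Cn\alpha^*$, so $\Delta=O(\alpha^{*2})$. Meanwhile $\rho\ge\mu^{*2}T$. The last claim follows because $Z>0$ almost surely. ∎

### A.4 Proof of Proposition 3.3

We use Wald's theorem [13, Theorem 5.14] in the following form. Suppose that the parameter space is a compact metric space, and that the criterion is upper semicontinuous and bounded above by an integrable function. If its mean has a unique maximizer, approximate empirical maximizers converge to it in probability.

Write $g=\eta k_\beta$, where $k_\beta(\tau)=\beta e^{-\beta\tau}/(1-e^{-\beta T})$, and put $I_\beta(\tau)=\int_0^\tau k_\beta$. For $\tau\in(0,T]$, both functions extend continuously to $\beta\in[0,\infty]$, with $k_\beta(\tau)\le1/\tau$ and $I_\beta(\tau)\ge\tau/T$. The likelihood
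$$\prod_{n=1}^N\Big(\mu+\eta\sum_{j<n}k_\beta(t_n-t_j)\Big)\exp\Big(-\mu T-\eta\sum_{n=1}^NI_\beta(T-t_n)\Big)$$
therefore extends continuously to $(\mu,\eta,\beta)\in[0,\infty]^3$ for almost every sequence. By Fatou's lemma, each extension is a subprobability density.

The intensity is nonincreasing between events, so the likelihood is at most $\prod_n\tau_n^{-1}$. Since $\mathsf P|\log\tau|<\infty$, this supplies the integrable upper bound. The true log-likelihood is integrable by Lemma A.1.

By Jensen's inequality, a maximizer of the expected log-likelihood has the true density almost everywhere. The case $N=0$ gives $\mu=\mu^*$. The case $N=1$ then gives $\eta I_\beta=\eta^*I_{\beta^*}$, and hence $(\eta,\beta)=(\eta^*,\beta^*)$. ∎

### A.5 Proof of Theorem 3.4

By (W1) and (W2), for $s\le T/8$,
$$\int_0^s\frac{w(\tau)}\tau\,d\tau\le c_0h(s,T)\le c_0^2w(s).\tag{9}$$
In particular, $\int_0^L|h'|=2\int_0^Lh'_+$ is bounded uniformly in $L$. On a compact neighborhood $U$ of $\theta^*$, the loss therefore has an integrable envelope. Almost surely, $\inf_U\hat{\mathcal J}_h$ is eventually above a fixed constant. It suffices to find parameters whose objective is below any prescribed constant.

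**A parameter tuned to one gap.** Put $\gamma=c_0^{-2}$. The function $u^\gamma\kappa'(u)$ vanishes at zero and is negative somewhere. So $\kappa''(u)+\gamma\kappa'(u)/u\le-c$ on some interval $[u_1,u_2]$ with $0<u_1<u_2$. Let $\theta_s=(1,r,u_1/s)$, and consider the event
$$E(s)=\{N=2,\ t_1\le T/8,\ s\le\tau_2\le su_2/u_1\}.$$
For small $s$, we have $cs\le\mathbb P(E(s))\le Cs$. At the second event, (W1) and (W2) give $h'\ge\gamma h/\tau$ and $h\ge\gamma w(s)$. With $\beta=u_1/s$ and $u=\beta\tau$,
$$\ell_h(\theta_s)\le h\big[\tfrac12a^2-a'-\gamma a/\tau\big]=h\beta^2\big[r\big(\kappa''(u)+\gamma\kappa'(u)/u\big)+O(r^2)+O(s)\big].$$
The first event has loss $h/2-h'\le C$. Fix $r$ small enough, and then $s_0$ small enough. For $s\le s_0$, a sequence in $E(s)$ has total loss at $\theta_s$ of at most
$$C-c\,w(s)/s^2 .\tag{10}$$

**The other sequences.** Let $W(s)=\max_{s\le\tau\le T}w(\tau)/\tau$. Then $W(s)\ge w(T)/T$, and $w(\tau)\le W(s)(s+\tau)$ for all $\tau$. The decay assumptions on $\kappa$ give, at $\theta_s$,
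$$0<a\le Cn\varphi(\tau),\qquad a^2+|a'|\le Cn^2\Big(1+\frac s{(s+\tau)^3}\Big),\qquad\varphi(\tau)=1+\frac s{(s+\tau)^2}.$$
Thus $\int h(a^2+|a'|)\le Cn^2W(s)$. Since $\int h'\varphi=-\int h\varphi'\ge0$, we also have
$$\int|h'|\varphi\le2\int h'_+\varphi\le C\int_0^T\frac{w(\tau)}\tau\varphi(\tau)\,d\tau\le CW(s),$$
using (9) on $(0,s)$. By (3),
$$\mathsf P|\ell_h(\theta_s)|\le C_1W(s).\tag{11}$$

**Part 1.** There are $s_j\downarrow0$ with $W(s_j)\le Cw(s_j)/s_j$. If $w(\tau)/\tau$ is bounded, this follows from the hypothesis. Otherwise take points where it sets a record.

For $s=s_j$ and a small $\eta>0$, let $M=\lceil\eta/s\rceil$. Consider the event that sequence $m$ lies in $E(s)$, no other sequence does, and the others have total loss at most $4C_1MW(s)$. By independence, (11) and Markov's inequality, its probability is at least $cs(3/4-CMs)\ge cs/2$.

These $M$ events are disjoint, so their union has probability at least $c\eta/2$. On the union, (10) gives
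$$\hat{\mathcal J}_h(\theta_s)\le(C-c/\eta)W(s).$$
For small $\eta$ this is below any prescribed constant. Hence $\limsup_M\mathbb P(\hat\theta\notin U)>0$.

**Part 2.** By part 1, we may assume that $W$ is bounded. Fix $D>0$, and let $s_M$ be the largest $s\le s_0$ with $w(s)/s^2\ge DM$. It exists because $w(s)/s^2$ is continuous and unbounded. Moreover,
$$\sum_Ms_M\ge\int_0^{s_0}\Big\lfloor\frac{w(s)}{Ds^2}\Big\rfloor ds=\infty .$$
The independent events $E_M=\{\text{sequence }M\text{ lies in }E(s_M)\}$ therefore occur infinitely often.

Let $E_M'$ be the event that the first $M-1$ sequences have total loss at most $2C_1M\sup W$ at $\theta_{s_M}$. It has probability at least $1/2$ and is independent of $(E_M,E_{M+1},\dots)$. Decomposing by the last $M\in[M_0,M_1]$ at which $E_M$ occurs, as in the Feller–Chung lemma [3], gives
$$\mathbb P\Big(\bigcup_{M=M_0}^{M_1}E_M\cap E_M'\Big)\ge\frac12\,\mathbb P\Big(\bigcup_{M=M_0}^{M_1}E_M\Big).$$
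Let $M_1\to\infty$ and then $M_0\to\infty$. With probability at least $1/2$, we have $\hat{\mathcal J}_h(\theta_{s_M})\le C-cD$ infinitely often. For large $D$, this forces $\hat\theta\notin U$ infinitely often. ∎

## Appendix B. Proof of Results in Section 4

### B.1 Proof of Theorem 4.1

Define $V_M=\sup_{\Theta_{\rm cm}}[\mathcal J_h^*+\mathcal L_h^1(\theta)-\hat{\mathcal J}_h(\theta)]_+$. It is measurable, as a supremum of continuous functions on a separable space. We have
$$\mathcal L_h^1(\hat\theta)\le\hat{\mathcal J}_h(\theta^*)-\mathcal J_h^*+\varepsilon_M+V_M .$$
The loss at $\theta^*$ is integrable, since $\int|a^{*\prime}|\,d\tau\le a^*(0+)\le Cn$. By (4) and the strong law, $\hat{\mathcal J}_h(\theta^*)\to\mathcal J_h^*$ almost surely. By Proposition 5.2, it remains to show $V_M\to0$ in the relevant sense.

**Part 1.** Fix $K$. Since $\chi$ is nonincreasing, $h^\circ$ satisfies (W1). By (2),
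$$\inf_{\Theta_{\rm cm}}\hat{\mathcal J}_{h^\circ}\ge-C\Big(\sup_{\tau\le2K/M}\frac{w(\tau)}\tau\Big)\,\mathsf P_M\big[\tau^{-1}\mathbf 1\{\tau\le2K/M\}\big].$$
The last factor is $O_P(1)$. Indeed, a gap below $\eta/M$ exists with probability at most $C\eta$, and the remaining terms have mean at most $C\log(2K/\eta)$. So the right side is $o_P(1)$. Apply Theorem 5.1, and let $M\to\infty$ and then $K\to\infty$. This gives $V_M\to0$ in probability.

**Part 2.** Since $w(s)/(2s)\le\int_s^{2s}w(\tau)\tau^{-2}d\tau\to0$, part 1 applies. By (2), $V_M\le C+C\mathsf P_M[w(\tau)/\tau^2]$. The right side is an average of integrable i.i.d. variables. Thus $(V_M)$ is uniformly integrable, and $\mathbb EV_M\to0$.

The quantity $MV_M$ is subadditive when the sample is split into blocks. Splitting into blocks of size $k$ and applying the strong law gives $\limsup_MV_M\le\mathbb EV_k$ almost surely. Now let $k\to\infty$. ∎

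## Appendix C. Proof of Results in Section 5

For $n\ge2$, put $u_j=t_{n-1}-t_j$, so that
$$\lambda_\theta=\mu+g(\tau)+\sum_{j\le n-2}g(\tau+u_j).$$
This formula defines $\lambda_\theta$ and $a=a_\theta$ for all positive $\tau$ and $u_j$. For $n=1$, $\lambda_\theta=\mu$. Write $\lambda_k=(-\partial_\tau)^k\lambda_\theta\ge0$.

**Lemma C.1.** *Let $\theta\in\Theta_{\rm cm}$.*

1. *We have $0\le-u_j\partial_{u_j}\lambda_k\le\lambda_k$, and hence $|u_j\partial_{u_j}\log a|\le1$.*
2. *If $a\le A$ on $(\sigma,\infty)$, where $\sigma\ge0$, then $\lambda_0\le A$ and $\lambda_k/\lambda_0\le e\,k!A^k$ on $(\sigma+1/A,\infty)$.*

*Proof.* Integrate $\beta ue^{-\beta u}\le1$ against $\beta^ke^{-\beta\tau}\nu(d\beta)$. This gives $u|g^{(k+1)}(\tau+u)|\le|g^{(k)}(\tau)|\le\lambda_k$. Part 1 follows, since $a=\lambda_0+\lambda_1/\lambda_0$.

For part 2, the bound $\lambda_1/\lambda_0\le A$ gives $\lambda_0(\tau-1/A)\le e\lambda_0(\tau)$. The function $\lambda_0$ is itself a Laplace transform, and $\beta^k\le k!A^ke^{\beta/A}$. Hence $\lambda_k(\tau)\le k!A^k\lambda_0(\tau-1/A)$. ∎

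### C.1 Proof of Theorem 5.1

Put $d_\theta=\frac12\min\{(a_\theta-a^*)^2,B\}-\frac12a^{*2}$, so that $\mathcal J_h^*+\mathcal L_h^B(\theta)=\mathsf P[hd_\theta]$. Let
$$\chi_s(\tau)=\chi(\tau/s)-\chi(2\tau/s),\qquad h_s=h\chi_s .$$
The function $\chi_s$ equals $\cos^2(\frac\pi2\log_2(\tau/s))$ on $[s/2,2s]$ and vanishes elsewhere. We claim that, for $s<2T$ and $m=Ms\ge2$,
$$\mathbb E\sup_\theta\big[\mathsf P[h_sd_\theta]-\hat{\mathcal J}_{h_s}(\theta)\big]_+\le\frac C{\log^2m}.\tag{12}$$
This implies the theorem. Indeed, $h-h^\circ$ is the sum of $h_s$ over $s=2^jK/M$, $j\ge1$. Moreover, $\sum_{j\ge1}\log^{-2}(2^jK)\le C/\log K$ and $\mathsf P[h^\circ d_\theta]\le CK^2/M^2$.

To prove (12), write $\ell=\ell_{h_s}(\theta)$ and $I=\{s/2\le\tau<2s\}$. By (3), $\mathsf P(I)\le Cs$. The assumptions on $h$ and the formula for $\chi_s$ give
$$h_s\le Cs,\qquad|h_s'|\le C,\qquad\frac{(h_s')_+^2}{h_s}\le\frac Cs,\qquad h_s'\le\frac{C_1h_s}{\tau-s/2}.\tag{13}$$
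The first two inequalities in (2) then give $\ell\ge-C_2/s$. This proves (12) for bounded $m$. From now on $m$ is large, and $R=\log^2m$.

**Step 1: a partition that does not depend on $\theta$.** Call a history *bad* if $n>R^{1/4}$, or if $n\ge3$ and $u_{n-2}<T/R$. Let $I_{\rm bad}$ be the part of $I$ with a bad history. By (3) and Lemma A.1, $\mathsf P(I_{\rm bad})\le Cs/R$.

For each $n\le R^{1/4}$, partition the range $[\log(T/R),\log T]$ of each $\log u_j$ into $O(R^4\log R)$ intervals of length at most $R^{-4}$. A *box* consists of a value of $n$ and one interval for each $j\le n-2$. Partition $[s/2,2s)$ into $O(R^4)$ intervals of length at most $sR^{-4}$. A *cell* consists of a box and one of these intervals. The number of cells is at most
$$\exp(CR^{1/4}\log R)=\exp\big(O(\sqrt{\log m}\,\log\log m)\big)\le\sqrt m .$$

**Step 2: a lower bound for the loss.** Fix $\theta$. For each box, let $\sigma$ be the infimum of those $\tau>0$ for which $a\le R/s$ somewhere in the box, with $\inf\emptyset=\infty$. By monotonicity and Lemma C.1(1), throughout the box,
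$$a>R/s\ \text{ for }\tau<\sigma,\qquad a\le2R/s\ \text{ for }\tau>\sigma .$$
Split $I$ into three sets:

- $S_1$ is the union of the cells whose $\tau$-interval lies in $[s/2+4C_1s/R,\ \sigma)$;
- $S_2$ is the union of the cells whose $\tau$-interval lies in $[\sigma+s/R,\ \infty)$;
- $S_0$ is the rest, including $I_{\rm bad}$.

For a history that is not bad, the $\tau$-section of $S_0$ has length $O(s/R)$. Hence $\mathsf P(S_0)\le Cs/R$.

On $S_1$, (13) gives $h_s'\le ah_s/4$. So $\ell\ge h_sa^2/4\ge Bh_s/2$ there, provided that $R^2\ge8BT^2$. Therefore
$$\ell\ge\underline\ell:=\ell\,\mathbf 1_{S_2}+\tfrac12Bh_s\mathbf 1_{S_1}-(C_2/s)\mathbf 1_{S_0}.$$

**Step 3: the mean of the lower bound.** For a fixed history, the part of the section of $S_2$ inside $(0,L)$ is empty or is an interval with right endpoint $\min(2s,L)$. The weight $h_s$ vanishes at that endpoint. The boundary term from the left endpoint in (4) is nonnegative. Hence $\mathsf P[\ell\mathbf 1_{S_2}]\ge\mathsf P[h_sd_\theta\mathbf 1_{S_2}]$. Since $d_\theta\le B/2$ and $\mathsf P(S_0)\le Cs/R$,
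$$\mathsf P\underline\ell\ge\mathsf P[h_sd_\theta]-C/R .\tag{14}$$

**Step 4: uniform fluctuations.** Put $z_0=s\lambda_0$, and $z_k=s^k\lambda_k/\lambda_0$ for $k\ge1$. Then
$$s\ell=\frac{h_s}s\Big[\tfrac12(z_0+z_1)^2+z_2-z_1^2+z_0z_1\Big]-h_s'\,[z_0+z_1].$$
On $S_2$, Lemma C.1 gives $z_0\le2R$, $z_k\le C_kR^k$ for $k\ge1$, and $|u_j\partial_{u_j}z_k|\le z_k$ for all $k$. Also,
$$s\partial_\tau z_0=-z_0z_1,\qquad s\partial_\tau z_k=z_1z_k-z_{k+1}\quad(k\ge1).$$
So on each cell of $S_2$, both brackets are $O(R^2)$, and their oscillation is at most $C(R^3+R^{9/4})R^{-4}\le C/R$.

Consequently, on every cell $E$, the function $s\underline\ell$ is within $C/R$ of a linear combination of $1$, $h_s/s$ and $h_s'$. These three functions are bounded and do not depend on $\theta$. The coefficients depend on $E$ and $\theta$, and are $O(R^2)$ uniformly.

A cell fixes $n$, so each sequence has at most one event in it. For each of the three functions $\xi$, this gives
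$$\mathbb E\big|(\mathsf P_M-\mathsf P)[\xi\mathbf 1_E]\big|\le C\sqrt{\mathsf P(E)/M}.$$
Summing over cells and applying the Cauchy–Schwarz inequality,
$$\mathbb E\sup_\theta\big|(\mathsf P_M-\mathsf P)\underline\ell\big|\le\frac{C\,\mathsf P(I)}{Rs}+\frac{C\,\mathsf P(I_{\rm bad})}s+\frac{CR^2}s\sqrt{\frac{\sqrt m\;\mathsf P(I)}M}\le\frac CR+\frac{CR^2}{m^{1/4}}\le\frac CR .$$
Here the supremum is bounded by a measurable finite sum, whose mean we have estimated. Combining this with (14) and $\ell\ge\underline\ell$ proves (12). ∎

### C.2 Proof of Proposition 5.2

For each $n$, the measure $h\,d\mathsf P$ has a positive density on $\{0<t_1<\dots<t_n<T\}$. Every subsequence therefore has a further subsequence along which $a_{\theta_j}\to a^*$ almost everywhere on all these simplices.

The case $n=1$ gives $\mu_j\to\mu^*$. For $n=2$ we have $g_j(\tau)\le a_{\theta_j}$. By monotonicity, the $g_j$ are uniformly bounded on $[\tau,\infty)$ for each $\tau>0$. They are analytic on $\operatorname{Re}z>0$, with $|g_j(z)|\le g_j(\operatorname{Re}z)$. By Montel's theorem, a further subsequence converges locally uniformly, with all derivatives, to a completely monotone $g$.

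Thus $a_{(\mu^*,g)}=a^*$ almost everywhere, and by continuity on each whole simplex. Let $k$ past events all tend to time zero. For $\tau\in(0,T)$, we obtain
$$kg(\tau)-\frac{kg'(\tau)}{\mu^*+kg(\tau)}=kg^*(\tau)-\frac{kg^{*\prime}(\tau)}{\mu^*+kg^*(\tau)}.$$
A completely monotone function is either strictly positive or identically zero, so both fractions are bounded in $k$. Dividing by $k$ and letting $k\to\infty$ gives $g=g^*$ on $(0,T)$. By analyticity, $g=g^*$ everywhere. ∎

### C.3 Proof of Proposition 5.3

We use [13, Theorem 5.23]. Suppose that a loss is differentiable at $\theta^*$ and locally Lipschitz with a square-integrable constant. Suppose that its mean is minimized at $\theta^*$ and has a second-order expansion there with nonsingular Hessian $V$. Then a consistent $o_P(1/M)$-minimizer is asymptotically normal with covariance $V^{-1}\Omega V^{-1}$, where $\Omega$ is the covariance of the gradient of the loss.

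Put $h^{(0)}=h^0$. For $\epsilon>0$, consistency is Theorem 4.1. For $\epsilon=0$ on a compact neighborhood, it follows from the uniform law of large numbers and Proposition 5.2.

We have $h^{(\epsilon)}\le T$ and $|h^{(\epsilon)\prime}|\le2$. So near $\theta^*$, the first two parameter derivatives of the loss of one sequence are bounded by a polynomial in $N$, uniformly in $\epsilon\ge0$. By (4), the Hessian of its mean at $\theta^*$ is
$$V_\epsilon=\mathsf P\big[h^{(\epsilon)}\nabla_\theta a\,\nabla_\theta a^\top\big].$$
Suppose that $v^\top V_\epsilon v=0$. Then $v^\top\nabla_\theta a=0$ on every simplex, and $n=1$ gives $v_\mu=0$. With $k$ past events tending to time zero, (6) becomes $a=\beta q+\mu+k\alpha e^{-\beta\tau}$, where $\nabla_\theta(\beta q)$ is bounded in $k$. Dividing by $k$ and letting $k\to\infty$ gives $v_\alpha-\alpha^*\tau v_\beta=0$ for all $\tau\in(0,T)$. Hence $v=0$, and $V_\epsilon$ is nonsingular.

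The cited theorem now applies for every $\epsilon\ge0$. As $\epsilon\downarrow0$, the weights and their derivatives converge almost everywhere. Dominated convergence gives $V_\epsilon\to V_0$ and $\Omega_\epsilon\to\Omega_0$, and therefore $\Sigma_\epsilon\to\Sigma_0$. ∎
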